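# A Dichotomy for Linear-Memory Semiring Evaluation of Bounded-Arity Join Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case optimal dataflows evaluate any join in memory linear in the input, but their work is governed by the largest possible number of matches, even when only a weighted count is wanted. Plans based on tree decompositions can do far less work, but they store superlinear tables. We determine which classes of queries admit both linear memory and a common polynomial bound on the work. The result covers all join queries of bounded arity, including all subgraph queries, and all algorithms that use only addition and multiplication on the tuple weights.

The answer is a parameter we call *guarded depth*. A query of guarded depth $d$ has a linear-memory dataflow doing $\tilde O(\mathrm{IN}^d)$ work on $\mathrm{IN}$ tuples. On a bounded-arity class of unbounded guarded depth, semiring algorithms need unbounded exponents, even with memory $\mathrm{IN}^{1+\varepsilon}$, where $\varepsilon>0$ depends only on the arity. This lower bound uses no complexity assumption. Its main ingredient is a grid theorem: every bounded-arity query of large guarded depth simulates a long grid query using relations polynomially smaller than the state space of one grid column. Under a time–space hypothesis on grids that we state, the dichotomy also holds for emptiness testing by arbitrary algorithms.

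## 1. Introduction

Many applications of subgraph queries need an aggregate of the matches, such as their number, their total weight, or the cost of the cheapest one. On large graphs, memory often decides whether such a query can be run at all. Ammar, McSherry, Salihoglu and Joglekar [5] therefore made a footprint linear in the input a design requirement. Their BiGJoin dataflow meets it on every query, with work bounded by the AGM bound [6]. They also observe that decomposition-based algorithms such as GYM [3] need superlinear memory on cyclic queries.

This paper asks whether that conflict is inherent, and for which queries.

### 1.1 Aggregates and Linear Memory

We view a subgraph query as a join with one binary relation per pattern edge. Each tuple carries a weight from a commutative semiring. The task is to sum, over all matches, the product of the weights in the match.

Every fixed query takes polynomial time, so the question concerns the exponent. We say that a class of queries has a *common exponent* if one constant $c$ gives work $O(\mathrm{IN}^c)$ for all its members. Hidden constants may depend on the query. We want to know which classes have a common exponent when the memory is $O(\mathrm{IN})$.

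### 1.2 Existing Approaches

#### 1.2.1 Vertex-at-a-time Approaches

Generic Join [22] and BiGJoin bind one attribute after another and keep only a batch of partial matches. Their memory is linear. Their exponent is the fractional edge cover number, which is unbounded even on paths.

#### 1.2.2 Decomposition-based Approaches

Yannakakis's algorithm [25] and its generalizations [1, 3] pass aggregated tables along a tree decomposition. They give a common exponent on every class of bounded treewidth. For subgraph queries, no semiring algorithm has a common exponent on any other class [20]. However, a table indexed by two non-adjacent pattern vertices can already have $\Omega(\mathrm{IN}^2)$ entries.

#### 1.2.3 Hybrid Approaches

Recursive conditioning [11] and cached trie joins [19] mix the two techniques. Deeds, Merkl, Pichler and Suciu [12] compare the space and time exponents of a hierarchy of such plans. They prove upper bounds and separations between plan classes, and leave general lower bounds open.

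### 1.3 Approach and Contributions

Two operations are always safe in linear memory. One can loop over the values of attributes that lie in a single relation. One can also cut the query along attributes that lie in a single relation, and pass a table across the cut. The *guarded depth* $\mathrm{gd}(Q)$ is the least nesting depth of loops when cuts are free. Our contributions are as follows.

1. A dataflow with linear memory and $\tilde O(\mathrm{IN}^{\mathrm{gd}(Q)})$ work (Theorem 3.3). It combines known techniques.
2. A grid theorem for bounded-arity queries of large guarded depth (Theorem 4.2).
3. **The dichotomy (Theorem 5.4).** A class of bounded arity has linear-memory semiring algorithms with a common exponent if and only if its guarded depth is bounded.
4. The same dichotomy for emptiness testing by arbitrary algorithms, on queries without self-joins, conditional on a hypothesis about grids (Theorem 5.7).

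The main difficulty is that memory is measured against the number of tuples, so the lower bound needs sparse instances fitted to the query. Consider a ladder with each rung subdivided once. On a dense graph with $D$ vertices, its intermediate tables have $D^2=O(\mathrm{IN})$ entries, so memory is no obstacle. On sparse graphs, we show that these patterns have no common semiring exponent with memory $\mathrm{IN}^{2-\gamma}$, for any $\gamma>0$. The grid theorem constructs suitable sparse instances for every class of bounded arity and unbounded guarded depth.

The dichotomy decides whether the exponent is bounded, but does not give its value. For fixed arity, our bounds on the exponent are $\Omega(\log\log \mathrm{gd}(Q))$ and $\mathrm{gd}(Q)$.

## 2. Preliminaries

### 2.1 Notation

A query $Q$ has $n$ *atoms* $R_1,\dots,R_n$. We identify an atom with its set of attributes, and every attribute lies in some atom. The *arity* of $Q$ is the largest size of an atom.

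An *instance* gives each atom its own table, and $\mathrm{IN}$ is the total number of tuples. A *match* is an assignment $\alpha$ to all attributes whose restriction to each $R_i$ is in the table of $R_i$. Tuple $t$ of $R_i$ has weight $x_{i,t}$, and the value of the query is

$$\sum_{\text{matches }\alpha}\ \prod_{i=1}^n x_{i,\alpha|R_i}. \tag{1}$$

The *primal graph* joins two attributes if they share an atom. Adjacency, paths, connectivity and treewidth refer to this graph. A *guard* is a subset of an atom, possibly empty. Every guard is a clique. A path *avoids* a set if it has no vertex in the set.

Logarithms have base 2 unless a base is shown, and $\tilde O$ hides polylogarithmic factors in $\mathrm{IN}$.

### 2.2 Semiring Programs

Fix an instance and regard its weights as indeterminates. A *semiring program* with $M$ registers is a sequence of $T$ instructions. Each instruction stores in a register an input weight, a nonnegative constant, or the sum or product of two registers. The program is *correct* if its last result has exactly the monomials of (1). We allow arbitrary positive coefficients, which only strengthens the lower bound.

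The program may depend on the tuples in any way, and may read a weight many times. Planning, indexing and partitioning by degree are therefore free. The algorithms of Section 1.2, run on generic weights, yield such programs. Algorithms that subtract, such as fast matrix multiplication, do not.

### 2.3 Massively Parallel Computation Model

We use the MPC model with cumulative memory, as in [5]. There are $w$ workers that communicate in rounds, and the *load* is the most data a worker receives in a round. If $\mathrm{IN}\ge w^{1+\gamma}$ for a fixed $\gamma>0$, then sorting, summing by key and looking up keys take $O(1)$ rounds with load $O(\mathrm{IN}/w)$, regardless of skew [14, 17].

A distributed execution can be serialized within its cumulative memory. Our lower bounds therefore apply to the total computation of any number of workers.

## 3. Algorithm

### 3.1 Guarded Depth

A *split* of an attribute set $A$ is a pair of proper subsets $A_1,A_2$ such that $A_1\cup A_2=A$, the set $A_1\cap A_2$ is a guard, and no atom meets both $A_1\setminus A_2$ and $A_2\setminus A_1$.

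**Definition 3.1.** Let $\mathrm{gd}(\emptyset)=0$. For nonempty $A$, let $\mathrm{gd}(A)$ be the least of the following values:

- *Bind:* $1+\mathrm{gd}(A\setminus X)$, for a nonempty guard $X\subseteq A$.
- *Split:* $\max\{\mathrm{gd}(A_1),\mathrm{gd}(A_2)\}$, for a split $A_1,A_2$ of $A$.

The guarded depth $\mathrm{gd}(Q)$ is the value on the set of all attributes.

**Example 3.2.** Acyclic queries have guarded depth 1, by splitting along a join tree. Cycles have guarded depth at most 2. So do ladders, which split along their rungs into 4-cycles. Subdividing the rungs destroys these splits.

### 3.2 A Linear-Memory Dataflow

The dataflow follows Definition 3.1. At a bind, it loops over the values of the guard. At a split, it aggregates one side onto the shared guard and multiplies the result into the other side. Every table is indexed by a guard, so none is larger than an input relation. The next theorem is proved in Appendix A.

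**Theorem 3.3.** *Over any commutative semiring with unit-cost operations, a query of guarded depth $d\ge1$ can be evaluated with $\tilde O(\mathrm{IN}^d)$ computation and $O(\mathrm{IN})$ memory. If $\mathrm{IN}\ge w^{1+\gamma}$ for a fixed $\gamma>0$, the algorithm runs on $w$ workers in $O(\mathrm{IN}^{d-1})$ rounds, with load and per-worker memory $O(\mathrm{IN}/w)$.*

## 4. Queries of Large Guarded Depth

### 4.1 Grid Embeddings

The $p\times\ell$ grid has $p\ge 2$ rows and $\ell\ge2$ columns. We use a fractional form of graph minor, following the embeddings of Marx [21].

**Definition 4.1.** An *embedding* of a grid in $Q$ consists of an integer $q\ge1$ and a nonempty connected attribute set $\phi(v,j)$ for each grid vertex $v$ and each $j\in[q]$. For each grid edge $uv$, some atom must meet all the sets $\phi(u,j)$ and $\phi(v,j)$, $j\in[q]$. The *congestion* is

$$\max_i\ \frac1q\,\bigl|\{(v,j):\phi(v,j)\cap R_i\ne\emptyset\}\bigr|.$$

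Think of the value of $v$ as $q$ digits, with digit $j$ stored on $\phi(v,j)$. If grid vertices range over $D$ values, congestion $\kappa$ gives relations of size at most $D^\kappa$. A column has $D^p$ states, so we want $\kappa<p$. Put

$$\delta_r=2^{-r(r+11)/2}.$$

**Theorem 4.2.** *There is an absolute constant $a$ with the following property. Let $Q$ have arity at most $r$, and let $p\ge 8/\delta_r$ and $\ell\ge2$. If $\mathrm{gd}(Q)\ge 2^{(p\ell)^a}$, then the $p\times\ell$ grid embeds in $Q$ with congestion at most $(1-\delta_r/2)p$.*

The proof has three steps. We find a long part of the query that no single atom blocks, route paths through it, and lay the rows of the grid along these paths.

### 4.2 Chains

A *chain of length $k$* is a sequence of nonempty connected attribute sets $B_1,\dots,B_k$ with two properties:

- If $|i-j|\ge2$, then $B_i$ and $B_j$ are disjoint and no edge joins them.
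- Every atom is avoided by some *crossing*, that is, some path from $B_1$ to $B_k$ inside $B_1\cup\dots\cup B_k$.

The next lemma is proved in Appendix B.

**Lemma 4.3.** *Suppose $Q$ has a tree decomposition with bags of size at most $b$, and $\mathrm{gd}(Q)>b\,2^{(b+1)(9k+9)}$. Then $Q$ has a chain of length $k$.*

### 4.3 Routing Around Atoms

A chain offers a separate crossing for each atom, and the number of atoms is unbounded. We need one random crossing that avoids each atom with probability depending only on the arity. The following lemma supplies it. It is proved in Appendix C.

**Lemma 4.4.** *Let $s,t$ be vertices in the same component of a finite graph. Let $\mathcal F$ be a family of cliques of size at most $r$, each avoided by some $s$–$t$ path. Then there is a distribution on chordless $s$–$t$ paths, with rational probabilities, that avoids each member of $\mathcal F$ with probability at least $\delta_r$.*

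We spread every row of the grid evenly over these paths. An atom then sees at most a $1-\delta_r$ fraction of a column, plus a few vertices needed for the grid edges. Appendix D gives the details.

**Lemma 4.5.** *Suppose a chain of length at least $2p\ell$ has chordless crossings $P_1,\dots,P_q$, with repetitions allowed, such that each atom is avoided by at least $\delta q$ of them. Then the $p\times\ell$ grid embeds in $Q$ with congestion at most $(1-\delta)p+4$.*

*Proof of Theorem 4.2.* Chekuri and Chuzhoy [9] proved that there is a constant $a_0$ such that, for $h\ge2$, every graph of treewidth at least $h^{a_0}$ has an $h\times h$ grid minor. Take $h=p\ell$ and let $a_0$ be an integer.

If the treewidth of $Q$ is at least $h^{a_0}$, the branch sets of a $p\times\ell$ grid minor form an embedding with $q=1$. They are disjoint, so the congestion is at most $r\le(1-\delta_r/2)p$.

Otherwise, for a suitable $a$, Lemma 4.3 with $b=h^{a_0}$ gives a chain of length $k=2p\ell$. Take the graph induced on the chain. Add a vertex $s$ adjacent to all of $B_1$ and a vertex $t$ adjacent to all of $B_k$. Apply Lemma 4.4 to the intersections of the atoms with the chain, and clear denominators. Lemma 4.5 then gives congestion at most $(1-\delta_r)p+4\le(1-\delta_r/2)p$. ∎

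## 5. Lower Bounds

### 5.1 Semiring Programs

The *grid query* has one binary atom per grid edge. Its *complete instance over $[D]$* gives every atom the table $[D]^2$. An embedding transfers this instance to $Q$, as shown in Appendix E.

**Lemma 5.1.** *Suppose a grid embeds in $Q$ with parameter $q$ and congestion $\kappa$. For every $q$-th power $D$ there is an instance $I_D$ of $Q$ with $D^2\le \mathrm{IN}\le nD^\kappa$ such that:*

1. *A correct program for $I_D$ with $T$ instructions and $M$ registers gives one for the complete grid instance with $O(T)$ instructions and $M+O(1)$ registers.*
2. *Emptiness of any grid instance over $[D]$ reduces, in time $O(\mathrm{IN})$, to emptiness of a subinstance of $I_D$.*

We also need the fact that a long grid is expensive when a column does not fit in memory. Appendix F proves it by combining the exchange argument for monotone circuits [18, 20] with a recursive subdivision of time. Such a subdivision was used for resolution on grids in [8].

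**Lemma 5.2.** *Fix $p,\ell\ge2$. For all large $D$, a correct program for the complete $p\times\ell$ grid instance over $[D]$ that uses at most $D^{p-1}$ registers has at least $D^{(\log\ell)/p}$ instructions.*

Let $\varepsilon_r=\delta_r/4$.

**Theorem 5.3.** *For every $r$ there is a constant $a_r$ with the following property. Let $c\ge1$ be an integer, and let $Q$ have arity at most $r$ and $\mathrm{gd}(Q)\ge 2^{2^{a_rc}}$. Then, on an infinite family of instances, every correct semiring program for $Q$ with $O(\mathrm{IN}^{1+\varepsilon_r})$ registers has $\Omega(\mathrm{IN}^c)$ instructions.*

*Proof.* Take $p=8/\delta_r$ and $\ell=2^{cp^2}$. For a suitable $a_r$, Theorem 4.2 gives an embedding of congestion at most $p-4$. The instances $I_D$ have $\mathrm{IN}=O(D^{p-4})$. Since $\varepsilon_r=2/p$, a program with $O(\mathrm{IN}^{1+\varepsilon_r})$ registers has $O(D^{p-2})$ registers. By Lemmas 5.1 and 5.2, it has $\Omega(D^{cp})=\Omega(\mathrm{IN}^c)$ instructions. ∎

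**Theorem 5.4 (Dichotomy).** *For a class $\mathcal Q$ of queries of arity at most $r$, the following are equivalent.*

1. *The guarded depth of $\mathcal Q$ is bounded.*
2. *For some $c$, every $Q\in\mathcal Q$ has, on all instances, correct semiring programs with $O(\mathrm{IN}^c)$ instructions and $O(\mathrm{IN})$ registers.*
3. *The same holds with $O(\mathrm{IN}^{1+\varepsilon_r})$ registers.*

*Proof.* Theorem 3.3 shows that 1 implies 2, and 2 trivially implies 3. If 3 holds with exponent $c$, then Theorem 5.3, applied to an integer larger than $c$, bounds the guarded depth. ∎

Two common settings differ slightly from our definitions. Appendix G shows that they behave in the same way.

**Corollary 5.5.** *Theorem 5.4 also holds for subgraph queries whose atoms all read one weighted edge table. The lower bound of Theorem 5.3 also holds for constant-free $(\min,+)$ programs that are correct on all nonnegative weights.*

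**Example 5.6.** In a ladder with subdivided rungs, the rungs form a chain. The two rails are chordless crossings, and each atom avoids at least one of them. Lemma 4.5 gives congestion at most $p/2+4$. For any fixed $\gamma>0$ and large $p$, we have $(p/2+4)(2-\gamma)<p-1$. So these patterns have no common semiring exponent with memory $O(\mathrm{IN}^{2-\gamma})$.

Memory $O(\mathrm{IN}^2)$ does give a common exponent, because the treewidth is 2. Adding an edge between the two ends of each rung makes the guarded depth at most 2, and then linear memory suffices.

### 5.2 Arbitrary Algorithms

Theorem 4.2 and the second part of Lemma 5.1 do not use the semiring model. They transfer any lower bound for grids. We formulate the following unproved assumption for the word RAM.

**Grid Hypothesis.** *For every $\varepsilon>0$ there are infinitely many $p$ with the following property. For every $c$ there is an $\ell$ such that emptiness of $p\times\ell$ grid instances over $[D]$ cannot be decided in time $O(D^c)$ and space $O(D^{(1-\varepsilon)p})$.*

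This is reachability in a succinctly described layered graph of width $D^p$. The known general trade-off for reachability [7] has a time exponent that grows with $\log\ell$ at this space bound. The hypothesis is in the spirit of the conjectures in [4, 23], but demands a sharper space exponent.

**Theorem 5.7.** *Assume the Grid Hypothesis. A class of bounded-arity queries without self-joins has linear-memory emptiness tests with a common exponent if and only if its guarded depth is bounded.*

*Proof.* Sufficiency is Theorem 3.3 over the Boolean semiring. Conversely, suppose a class of arity at most $r$ and unbounded guarded depth has such tests, with exponent $c\ge1$. Put $\varepsilon=\delta_r/2$ and take $p\ge8/\delta_r$ from the hypothesis.

For every $\ell$, the $p\times\ell$ grid embeds in some member of the class with congestion at most $(1-\varepsilon)p$. Round $D$ up to a $q$-th power, which costs a constant factor. Lemma 5.1 then decides grid emptiness in time $O(D^{cp})$ and space $O(D^{(1-\varepsilon)p})$. This contradicts the hypothesis. ∎

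## 6. Related Work

***Dichotomies without a memory bound:*** For bounded arity, Grohe [15] and Dalmau and Jonsson [10] characterized the tractable decision and counting problems under assumptions from parameterized complexity. The criteria are the treewidth of the cores and the treewidth, respectively. Marx [21] treated fixed-parameter tractability for unbounded arity using flows and embeddings. His estimates lose constant factors. Here the congestion must be strictly below the number of rows, which is why we need Lemma 4.4.

***Semiring lower bounds:*** The exchange argument goes back to Jerrum and Snir [18]. Komarath, Pandey and Rahul [20] showed that treewidth, pathwidth and treedepth govern the monotone circuit, branching program and formula size of homomorphism polynomials. Fan, Koutris and Zhao [13] bound circuit size in terms of the number of tuples. These results do not impose a register budget.

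***Depth parameters:*** Splitting along one atom underlies hinge decompositions [16], and repeatedly deleting atoms underlies hypertree-depth [2]. The closest parameter to ours is Rambaud's $k$-treedepth [24]. It combines vertex deletions with sums along fewer than $k$ vertices, and its boundedness is characterized by excluded grid-like minors. Guarded depth restricts a cut by containment in an atom instead of by size. It is not minor-monotone, as Example 5.6 shows.

## 7. Future Work

We see three directions. The first is the gap between $\log\log\mathrm{gd}(Q)$ and $\mathrm{gd}(Q)$; the optimal exponent may be polynomially related to guarded depth. The second is the analogous dichotomy for memory $\mathrm{IN}^s$ with larger $s$, where the best cut may depend on the data. The third is unbounded arity, where our constant $\varepsilon_r$ tends to zero and a fractional version of guarded depth seems necessary.

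## References

[1] M. Abo Khamis, H. Q. Ngo, A. Rudra. FAQ: Questions asked frequently. PODS, 2016.

[2] I. Adler, T. Gavenčiak, T. Klimošová. Hypertree-depth and minors in hypergraphs. *Theor. Comput. Sci.*, 2012.

[3] F. Afrati, M. Joglekar, C. Ré, S. Salihoglu, J. Ullman. GYM: A multiround distributed join algorithm. ICDT, 2017.

[4] E. Allender, S. Chen, T. Lou, P. Papakonstantinou, B. Tang. Width-parameterized SAT: Time–space tradeoffs. *Theory of Computing*, 2014.

[5] K. Ammar, F. McSherry, S. Salihoglu, M. Joglekar. Distributed evaluation of subgraph queries using worst-case optimal low-memory dataflows. *PVLDB*, 2018. arXiv:1802.03760.

[6] A. Atserias, M. Grohe, D. Marx. Size bounds and query plans for relational joins. *SIAM J. Comput.*, 2013.

[7] G. Barnes, J. Buss, W. Ruzzo, B. Schieber. A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM J. Comput.*, 1998.

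[8] P. Beame, C. Beck, R. Impagliazzo. Time–space tradeoffs in resolution: Superpolynomial lower bounds for superlinear space. STOC, 2012.

[9] C. Chekuri, J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *J. ACM*, 2016.

[10] V. Dalmau, P. Jonsson. The complexity of counting homomorphisms seen from the other side. *Theor. Comput. Sci.*, 2004.

[11] A. Darwiche. Recursive conditioning. *Artif. Intell.*, 2001.

[12] K. Deeds, T. C. Merkl, R. Pichler, D. Suciu. The space-time complexity of sum-product queries. arXiv:2509.11920, 2025.

[13] A. Fan, P. Koutris, H. Zhao. Tight bounds of circuits for sum-product queries. PODS, 2024.

[14] M. Goodrich, N. Sitchinava, Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. ISAAC, 2011.

[15] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM*, 2007.

[16] M. Gyssens, P. Jeavons, D. Cohen. Decomposing constraint satisfaction problems using database techniques. *Artif. Intell.*, 1994.

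[17] X. Hu, Y. Tao, K. Yi. Output-optimal parallel algorithms for similarity joins. PODS, 2017.

[18] M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM*, 1982.

[19] O. Kalinsky, Y. Etsion, B. Kimelfeld. Flexible caching in trie joins. EDBT, 2017.

[20] B. Komarath, A. Pandey, C. S. Rahul. Graph homomorphism polynomials: Algorithms and complexity. arXiv:2011.04778, 2020.

[21] D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *J. ACM*, 2013.

[22] H. Q. Ngo, C. Ré, A. Rudra. Skew strikes back: New developments in the theory of join algorithms. *SIGMOD Record*, 2013.

[23] M. Pilipczuk, M. Wrochna. On space efficiency of algorithms working on structural decompositions of graphs. *ACM Trans. Comput. Theory*, 2018.

[24] C. Rambaud. Excluding a rectangular grid. Preprint, 2025.

[25] M. Yannakakis. Algorithms for acyclic database schemes. VLDB, 1981.

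## Appendix

## A. Proof of Theorem 3.3

The procedure $\mathrm{Eval}(A,Y)$ receives a nonempty attribute set $A$, a guard $Y\subseteq A$, and for each atom $R_i$ a weighted table on $R_i\cap A$ with at most $\mathrm{IN}$ tuples. It returns the join of these tables, summed by $Y$. The result has at most $\mathrm{IN}$ entries, because its keys occur in the table of an atom containing $Y$. The first call uses all attributes and $Y=\emptyset$.

If $A$ is a guard, multiply all other tables into that of an atom containing $A$, and sum by $Y$. Here and below, multiplying into a table drops its tuples that have no partner. If $A$ is not a guard, use a rule that attains $\mathrm{gd}(A)$.

**Bind $X$.** Loop over the at most $\mathrm{IN}$ values of $X$ in the table of an atom containing $X$. For each value, select the consistent tuples of every table, drop the columns of $X$, and call $\mathrm{Eval}(A\setminus X,Y\setminus X)$. Add the answers into one table keyed by $Y$.

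**Split $A_1,A_2$.** Each set $R_i\cap A$ lies in $A_1$ or in $A_2$; assign $R_i$ to such a side. The guard $Y$ also lies in one side, say $A_2$. On the side to which an atom is not assigned, give it the projection of its table, with all weights 1. These extra tables do not change the join or its weights.

Call $\mathrm{Eval}(A_1,A_1\cap A_2)$. Multiply the answer into the $A_2$-side table of an atom containing $A_1\cap A_2$. Return $\mathrm{Eval}(A_2,Y)$.

Both rules are correct by distributivity, and no table exceeds $\mathrm{IN}$ entries. The recursion depth depends only on $Q$, so the memory is $O(\mathrm{IN})$.

By induction, a call performs $O(\mathrm{IN}^{\mathrm{gd}(A)-1})$ table operations. For a bind, this uses $A\setminus X\neq\emptyset$, which gives $\mathrm{gd}(A\setminus X)\ge1$. Each operation is a selection, a sum by key, or a key lookup on $O(\mathrm{IN})$ tuples. The primitives of Section 2.3 give the stated bounds. The control flow does not depend on the weights, so the arithmetic is a semiring program. ∎

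## B. Proof of Lemma 4.3

Call a set *unsplittable* if it has no split. If $A$ is unsplittable and $X$ is a guard, then $A\setminus X$ is connected or empty. Otherwise one component and the remaining components, each together with $X\cap A$, would form a split. By the split rule, every set contains an unsplittable subset of at least the same guarded depth.

We write $N(C)$ for the vertices outside $C$ that have a neighbor in $C$.

**Nested sets.** Root the tree decomposition and put $L=2^{(b+1)(9k+9)}$. Choose an unsplittable set $A_1$ with $\mathrm{gd}(A_1)\ge\mathrm{gd}(Q)$.

Given $A_i$, the nodes whose bags meet it form a subtree, since $A_i$ is connected. Let $y_i$ be the top node of this subtree, and choose $s_i\in A_i$ in its bag. Removing this bag from $A_i$ lowers the guarded depth by at most $b$, because single attributes are guards. Let $A_{i+1}$ be an unsplittable subset of the remainder with $\mathrm{gd}(A_{i+1})\ge\mathrm{gd}(A_i)-b$.

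Since $\mathrm{gd}(Q)>bL$, the sets $A_1,\dots,A_{L+1}$ are nonempty. Each $y_{i+1}$ is a proper descendant of $y_i$. Let $C_i$ consist of the vertices that occur only in bags at or below $y_{i+1}$. The set $N(C_i)$ lies in the bag of $y_{i+1}$, so $|N(C_i)|\le b$. Moreover,

$$A_{i+1}\subseteq A_i\cap C_i,\qquad C_{i+1}\subseteq C_i,\qquad s_i\in A_i\setminus C_i. \tag{2}$$

For $i\le j$, let $K(i,j)$ be the component of $s_i$ in the graph induced on $A_i\setminus C_j$. It grows with $j$. It meets $N(C_j)$, because $A_i$ is connected and meets $C_j$.

**Thinning.** Keep the last index $j=L$. Group the earlier indices $i$ by the set $K(i,j)\cap N(C_j)$. There are at most $2^b$ groups; repeat the procedure inside the largest one. This keeps at least $9k+9$ indices.

Retain exactly $9k+9$ of them, renumber them from 1 in increasing order, and let $A_{9k+10}$ be the old $A_{L+1}$. Property (2) still holds. In addition, the nonempty set

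$$Z_j=K(i,j)\cap N(C_j)$$

is now the same for all $i<j$. In particular, $Z_j\subseteq K(j-1,j)\subseteq A_{j-1}$.

**Levels.** The *level* of a vertex is the least $j$ for which it is outside $C_j$, or $\infty$ if there is none. Vertices of $A_i$ have level at least $i$. Vertices of $K(i,j)$ have levels in $[i,j]$.

We claim that, if $j+2\le9k+9$, every neighbor of a vertex $v\in K(i,j)$ has level at most $j+2$. Otherwise $v$ has a neighbor in $C_{j+2}$. Then $v\in Z_{j+2}\subseteq A_{j+1}$, although the level of $v$ is at most $j$.

**The chain.** For $i\le9k$ and $h\le k$, put

$$S_i=K(i,i+2),\qquad E_i=K(i,i+7),\qquad B_h=E_{9h-8}\cup\dots\cup E_{9h}.$$

We have $S_i\subseteq E_i$, and both $S_i$ and $S_{i+1}$ contain $Z_{i+2}$. Hence each $B_h$ is connected. The vertices of $E_i$ and their neighbors have level at most $i+9$. So $E_i$ is disjoint from, and not adjacent to, $E_j$ whenever $j\ge i+10$. This gives the first property of a chain.

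Now let $X$ be an atom, and let $\lambda$ be the largest level of its attributes. Since $X$ is a clique, it can meet $S_i$ only if $\lambda-4\le i\le\lambda$. There are three cases.

- If $\lambda\le5$, then $S_6\cup\dots\cup S_{9k}$ contains a crossing that avoids $X$.
- If $\lambda\ge9k$, then $S_1\cup\dots\cup S_{9k-5}$ contains one.
- Otherwise, $A_{\lambda-5}\setminus X$ is connected and contains both $s_{\lambda-5}$ and $A_{\lambda+3}\subseteq C_{\lambda+2}$. Follow a path in this set from $s_{\lambda-5}$ to $C_{\lambda+2}$, stopping just before it first enters $C_{\lambda+2}$. The path lies in $E_{\lambda-5}$ and ends in $Z_{\lambda+2}\subseteq S_{\lambda+1}$. It joins $S_1\cup\dots\cup S_{\lambda-5}$ to $S_{\lambda+1}\cup\dots\cup S_{9k}$. Both unions avoid $X$, so we obtain a crossing that avoids $X$.

This gives the second property. ∎

## C. Proof of Lemma 4.4

We use induction on $r$; the case $r=0$ is trivial. It suffices to construct a random walk from $s$ to $t$, since its vertex set contains a chordless $s$–$t$ path.

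Fix a chordless path $P=v_0\dots v_k$ from $s$ to $t$. The *trace* of $F\in\mathcal F$ is $F\cap P$. It is empty, one vertex, or two consecutive vertices, and it contains neither $s$ nor $t$.

Divide the distinct nonempty traces into three classes: single vertices, pairs starting at an even position, and pairs starting at an odd position. Traces in one class are pairwise disjoint. With probability $1/4$, output $P$. This avoids every clique with empty trace. Otherwise choose a class uniformly and continue as follows.

**Detours.** For each trace $X$ in the class, apply the induction hypothesis to the graph with $X$ deleted and the family $\{F\setminus X:F\cap P=X\}$. Sample a path $W_X$ from the resulting distribution.

The path $P$ minus $X$ has a left part and a right part. Consider the paths between these parts whose interior lies in $W_X\setminus P$. A subpath of $W_X$ is one of them, and all have nonempty interior because $P$ is chordless. Choose one with the fewest interior vertices. Keeping that interior, choose its endpoints $v_\alpha$ and $v_\beta$ as close to $X$ as possible.

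Call this path the *detour* of $X$. Its *span* is the open interval $(\alpha,\beta)$, and its *ports* are its first and last interior vertices. The two choices give:

- (a) Among the interior vertices, only the ports have neighbors in $P\setminus X$.
- (b) No interior vertex has a neighbor in $P\setminus X$ whose position is in the span.

Indeed, by minimality only the first interior vertex has neighbors in the left part, and $v_\alpha$ is the last of those neighbors. The right part is symmetric.

**Disjoint spans.** Keep a minimal family of detours such that every trace in the class lies within one of their spans. No kept span contains another. So we can number them $(\alpha_i,\beta_i)$ with both endpoints increasing.

By minimality, span $i$ contains a trace $Y_i$ that lies within no other kept span. Identify traces with their sets of positions. Then $\min Y_i\le\alpha_{i+1}<\min Y_{i+1}$ and $\max Y_{i+1}\ge\beta_i$. Since the traces are disjoint,

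$$\beta_i\le\max Y_{i+1}<\min Y_{i+2}\le\alpha_{i+3}.$$

Thus spans whose numbers agree modulo 3 have disjoint closures.

Choose a residue modulo 3 uniformly. Independently, mark each vertex outside $P$ with probability $1/2$. Use every kept detour that has the chosen residue and unmarked ports in place of the part of $P$ that it spans. The result is an $s$–$t$ walk.

**Probability of avoidance.** Let $F$ have nonempty trace $X$. With probability at least $\delta_{r-1}/4$, the class of $X$ is chosen and $W_X$ avoids $F$. Condition on this event and on all the sampled paths.

Take a kept detour whose span contains $X$. Its interior avoids $F$. If it is the detour of $X$, this holds because its interior lies in $W_X$. Otherwise it follows from (b), since every vertex of $F\setminus X$ is adjacent to $X$.

Hence, with probability at least $\frac13\cdot2^{-(r+1)}$, this detour is used and all the at most $r-1$ vertices of $F\setminus X$ are marked. The walk then skips $X$. The detour of $X$, if used, avoids $F$. By (a), any other used detour could meet $F$ only in a port, and its ports are unmarked. So the walk avoids $F$.

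The total probability is at least $\delta_{r-1}2^{-(r+1)}/12\ge\delta_{r-1}2^{-(r+5)}=\delta_r$. All probabilities in the construction are rational. ∎

## D. Proof of Lemma 4.5

List the grid edges as $e_1,e_2,\dots$ in the following order: the edges inside column 1, those between columns 1 and 2, those inside column 2, and so on. There are fewer than $2p\ell$ edges. Assign $e_i$ to $B_i$.

Let $u_{i,j}$ be the first vertex of $P_j$ in $B_i\cup B_{i+1}\cup\cdots$. These vertices occur along $P_j$ in nondecreasing order of $i$. Also $u_{i,j}\in B_i$. This is clear for $i=1$. For $i>1$, the vertex is in or adjacent to $B_1\cup\dots\cup B_{i-1}$, so it lies in no $B_h$ with $h>i$.

Let $e_f$ and $e_g$ be the first and last edges at a grid vertex $v$. Let $P_j(v)$ be the subpath of $P_j$ from $u_{f,j}$ to $u_{g,j}$, and put

$$\phi(v,j)=P_j(v)\ \cup\bigcup_{i:\,v\in e_i}B_i.$$

This set is connected, since $P_j(v)$ meets each of the listed sets $B_i$. Any atom that meets $B_i$ satisfies the condition of Definition 4.1 for the edge $e_i$.

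Fix an atom $X$. As a clique, it meets at most two of the sets $B_i$. The corresponding grid edges have at most four endpoints, which contribute at most 4 to the congestion.

For any other grid vertex $v$, the atom can meet $\phi(v,j)$ only in an interior vertex of $P_j(v)$. In one row of the grid, the last edge of a vertex is the first edge of the next vertex. So the subpaths $P_j(v)$ of that row follow one another along $P_j$, and interior vertices of different subpaths are not consecutive on $P_j$. Since $P_j$ is chordless, $X$ meets at most one of these interiors.

Thus each path that meets $X$ contributes at most $p/q$. There are at most $(1-\delta)q$ such paths, which gives the bound. ∎

## E. Proof of Lemma 5.1

Write $D=d^q$, and view the value of a grid vertex $v$ as $q$ digits $(v,j)$, each in $[d]$. An attribute *holds* digit $(v,j)$ if it lies in $\phi(v,j)$. Its value is the tuple of the digits that it holds, which may be empty.

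The table of $R_i$ has one tuple for each assignment to the digits held by its attributes. It has at most $d^{\kappa q}=D^\kappa$ tuples. Assign each grid edge to an atom that holds all digits of both endpoints. Such an atom has at least $D^2$ tuples.

In a match, adjacent attributes agree on the digits they share. Each $\phi(v,j)$ is connected and nonempty, so each digit has exactly one value. Matches therefore correspond bijectively to assignments of the grid.

For part 1, substitute for each tuple weight the product of the grid weights that the tuple determines on the edges assigned to its atom. An empty product is 1. The monomial of each match becomes the monomial of the corresponding grid assignment. Each read is simulated with $O(1)$ instructions and $O(1)$ extra registers.

For part 2, keep only the tuples that satisfy the grid constraints assigned to their atom. ∎

## F. Proof of Lemma 5.2

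Let $V$ be the vertex set of the grid. Suppose a correct program has $M\le D^{p-1}$ registers and $T<D^{(\log\ell)/p}$ instructions, numbered from 0. A *value* is the result of a particular instruction.

**Derivations.** For each $\alpha\in[D]^V$, trace its monomial back from the output. At a sum, follow an operand that contains the current monomial. At a product, divide the monomial between the operands, and ignore an operand that contributes only a constant. Suppress all steps with a single continuation.

This gives an ordered binary tree. Its leaves are reads, labeled by the grid edges, and its inner nodes are products. Each tree edge $f$ stands for a sequence of values that starts with the result of the child and ends with an operand of the parent. Each value in the sequence is used to produce the next. Hence, at every moment between the two instructions, one of these values is in a register.

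Let $\partial f$ be the set of grid vertices that have incident grid edges on both sides of $f$. The *bag* of a leaf consists of the two endpoints of its grid edge. The bag of an inner node is the union of $\partial f$ over its two child edges. In either case, the bag contains $\partial f$ for every tree edge $f$ at the node.

Suppose $\alpha$ and $\beta$ have the same labeled tree. Then:

- (i) If the same value lies on $f$ in both derivations, then $\alpha$ and $\beta$ agree on $\partial f$. Indeed, nothing cancels, so the output contains the product of the part of $\beta$'s monomial below $f$ and the part of $\alpha$'s monomial outside it. This product must come from a single assignment.
- (ii) If a node is the same instruction in both derivations, then $\alpha$ and $\beta$ agree on its bag. This is immediate for a read. For a product, apply (i) to its operands.

**Subdividing time.** For a connected set $K$ of tree nodes, let $J_K$ be the smallest dyadic interval that contains their instruction numbers. If $K$ has more than one node, some tree edge $f_K$ inside $K$ has its ends in different halves of $J_K$. Removing $f_K$ divides $K$ into two *children*. Start from the whole tree and continue down to single nodes. Call the resulting sets *blocks*.

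The *type* of $\alpha$ consists of its labeled tree, its blocks, and the lengths of their intervals. The number $N$ of types is polylogarithmic in $D$. Let $X$ be uniform on the assignments of the most common type. Each $J_K$ is now a function of $X$ with at most $T$ values, and the interval of a child determines that of its parent.

Order $V$, write $H$ for entropy, and define

$$z_K(v)=1-\frac{H(X_v\mid X_{<v},J_K)}{\log D}\in[0,1].$$

These numbers do not decrease from a block to its children. By the chain rule,

$$\sum_{v\in V}z_K(v)\le\tau:=\log_D(TN),\qquad \sum_{v\in A}\bigl(1-z_K(v)\bigr)\le\frac{H(X_A\mid J_K)}{\log D}\quad\text{for }A\subseteq V.$$

Let $U_K=\{v:z_K(v)\ge1/p\}$. These sets grow from a block to its children, and $|U_K|\le p\tau$. They have two further properties.

- (iii) $|\partial f_K\setminus U_K|<p$. At the midpoint of $J_K$, a value on $f_K$ occupies one of the $M$ registers. By (i), $H(X_{\partial f_K}\mid J_K)\le(p-1)\log D$. But $p$ vertices outside $U_K$ would contribute more than $p-1$ to the second sum above.
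- (iv) If $K$ is a single node, its bag lies in $U_K$. This follows from (ii).

**Following an interval of columns.** A grid vertex outside $\partial f$ has all its edges on one side of $f$, and we say that it lies on that side. A connected set of grid vertices that avoids $\partial f$ lies entirely on one side.

We descend through the blocks, keeping an interval $I$ of columns such that:

1. No column in $I$ meets $U_K$.
2. $|I|+1\ge(\ell+1)/2^{|U_K|}$.
3. For every tree edge $f$ with exactly one end in $K$, every column in $I$ has a vertex on the side of $f$ that contains $K$.

Deleting $h$ columns from an interval $I$ leaves a subinterval $I'$ with $|I'|+1\ge(|I|+1)/(h+1)\ge(|I|+1)/2^h$. This gives a suitable $I$ for the first block, where condition 3 is vacuous.

Suppose $I$ is nonempty and $K$ has more than one node. By (iii), some row avoids $\partial f_K\setminus U_K$. Its part within $I$ avoids $\partial f_K$, so this part lies on one side of $f_K$. Move to the child $K'$ on that side. Delete the columns that meet $U_{K'}\setminus U_K$ and keep a longest remaining subinterval. All three conditions are preserved.

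Suppose we reach a single node $g$ with $I$ nonempty. By (iv), a column in $I$ avoids $\partial f$ for every tree edge $f$ at $g$. The column is connected, so by condition 3 it lies on $g$'s side of all these edges. The leaf of any grid edge in the column must then be $g$ itself. This puts a vertex of the column in the bag of $g$, contradicting (iv) and condition 1.

Hence $I$ becomes empty at some block, and condition 2 gives $p\tau\ge\log(\ell+1)$. Thus $TN\ge D^{\log(\ell+1)/p}$. Since $N$ is polylogarithmic in $D$, this contradicts the assumed bound on $T$ when $D$ is large. ∎

## G. Proof of Corollary 5.5

Call a monomial *proper* if it has exactly one variable from the table of each atom, each with exponent 1. Any program can be made to output only its proper monomials, at a constant-factor cost in instructions and registers. To do so, replace each register by one register per set of atoms, holding the terms with exactly one variable from each atom in the set and no others. It therefore suffices to show, in each setting, that the proper monomials of the output are those of (1).

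**One edge table.** Tag the values of each attribute with the attribute's name, and take the union of the tables. Consider a match in this graph whose monomial is proper. The tags define an endomorphism of the pattern that permutes its edges. Since no vertex is isolated, it is an automorphism. Composing with its inverse gives a match of the original instance with the same monomial. Conversely, every original match is a match in the union. This transfers the lower bound, and the upper bound follows by copying the table.

**The $(\min,+)$ semiring.** We use the standard argument of [18]. Read $\min$ as a sum and $+$ as a product, and consider the resulting polynomial.

Take any monomial of this polynomial. Give weight 0 to its variables and weight 1 to all others. The program outputs 0, so the monomial is divisible by the monomial of a match. If it is proper, the two are equal.

Now give weight 1 to the tuples of one match and weight $n+1$ to all others. The program outputs $n$, so it has a monomial of degree $n$ that uses only those tuples. By the previous paragraph, this is the monomial of the match. ∎
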